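# A Short Proof of the Constant Difference of Code Lengths Between Two-Step MDL Codes and Bayes Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goto, Matsushima, and Hirasawa proved that, for a parametric model class and a common prior, the two-step MDL code is almost surely longer than the Bayes code by an amount that eventually stays between two positive constants. We give a short, self-contained proof. The key step applies the intermediate value theorem to a level set of the likelihood, which turns the local Taylor bound into a Gaussian bound on the whole parameter space. No theorem on posterior normality and no separate proof of posterior concentration are needed. The argument determines the difference up to $o(1)$. The version for hierarchical model classes follows without the law of the iterated logarithm.**

***Index Terms*—Bayes code, Laplace's method, minimum description length (MDL) principle, unimodality, universal coding.**

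## I. Introduction

A two-step code based on the minimum description length (MDL) principle [12] sends a quantized parameter and then encodes the data with it. The choice of quantizer and the resulting code length have been studied in [1], [8], [11], [13].

The Bayes code instead averages the likelihood over a prior. Its length is usually evaluated by Laplace's method [6], [10].

Goto, Matsushima, and Hirasawa [7] compared the two codes under a common prior, allowing dependent data and a source outside the model class. Their main theorem [7, Theorem 5] states that the MDL code is almost surely longer by an amount that eventually lies between two positive constants. Their proof establishes asymptotic normality of the posterior through a criterion of Chen [5], [2], strengthens it to locally uniform convergence of densities, and then derives the two bounds separately.

Much of that work concerns parameters far from the posterior mode. For concave log-likelihoods, Hjort and Pollard [9, proof of Theorem 4.2] avoid such work by bounding the rescaled likelihood with one integrable function and applying dominated convergence. See [4] for recent work on the log-concave case. However, [7] assumes only unimodality.

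In this paper, we follow the plan of Hjort and Pollard, but obtain the dominating function from unimodality. One bound then controls both the integral in the Bayes code and the minimum in the MDL code. This proves [7, Theorem 5] with fewer assumptions and a sharper conclusion, and also its hierarchical version [7, Theorem 8]. We use only Taylor's theorem, the intermediate value theorem, dominated convergence, and the Gaussian integral. The results of [7] on codes without quantization are not revisited.

## II. Preliminaries

A source $P^*$ on a discrete alphabet emits $x^n=x_1\cdots x_n$. It need not be memoryless or belong to the model class. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|\xi\|_J^2=\xi^TJ\xi$.

### A. The Parametric Model Class

Let $\{P(\cdot|\theta):\theta\in\Theta\}$ be a model class with $\Theta\subset\mathbb R^k$, $k\ge1$. Let $I(\theta)$ be its Fisher information matrix and $f$ a prior density. Put

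$$p_n(\theta)=P(x^n|\theta),\qquad g_n(\theta)=p_n(\theta)f(\theta).$$

The MDL code of [7, Section II-B] divides $\Theta$ into cells with sides $O(1/\sqrt n)$. The cell represented by $\bar\theta$ has volume $n^{-k/2}(\det I(\bar\theta))^{-1/2}$. Let $\bar\Theta_n\subset\Theta$ be the set of representatives. The two code lengths are

$$L_{\rm MDL}=\min_{\bar\theta\in\bar\Theta_n}\left\{-\log\frac{g_n(\bar\theta)}{n^{k/2}\sqrt{\det I(\bar\theta)}}\right\},\qquad L_{\rm Bayes}=-\log\int_\Theta g_n(\theta)\,d\theta. \tag{1}$$

A minimum that is not attained is read as an infimum. The only property of the cells that we use is the bound on their sides: for some constant $D$,

$$\min_{\bar\theta\in\bar\Theta_n}\|\bar\theta-\theta\|\le D/\sqrt n. \tag{2}$$

This is needed only for $\theta$ near the point $\theta^*$ introduced below.

### B. The Hierarchical Model Class

Let $\mathcal M$ be a finite set of parametric classes with prior probabilities $P(m)>0$. Write $L^m_{\rm MDL}$ and $L^m_{\rm Bayes}$ for the lengths (1) in class $m$. The codes of [7, (10) and (14)] have lengths

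$$L^{\mathcal M}_{\rm MDL}=-\log\max_m P(m)e^{-L^m_{\rm MDL}},\qquad L^{\mathcal M}_{\rm Bayes}=-\log\sum_m P(m)e^{-L^m_{\rm Bayes}}. \tag{3}$$

## III. Analysis for the Parametric Model Class

### A. Assumptions

We call $p$ *unimodal* if every level set $\{\theta\in\Theta:p(\theta)\ge t\}$ is connected.

*Condition A:* There is an open ball $B\subset\Theta$, with center $\theta^*$, such that i) and ii) hold and iii)–v) hold almost surely. We write $J=I(\theta^*)$.

i) The set $\Theta$ and the function $f$ are bounded. On $B$, $f$ is positive and twice continuously differentiable.

ii) The function $\det I$ is continuous at $\theta^*$, and $\det I\ge C_0>0$ on $\Theta$.

iii) For all large $n$, $p_n$ is unimodal or monotonic, and $g_n$ attains its maximum at a point $\tilde\theta=\tilde\theta_n$.

iv) $\tilde\theta_n\to\theta^*$.

v) On $B$, $\log p_n$ is twice differentiable and $-\frac1n\nabla^2\log p_n$ converges uniformly to a function $I^*$. This function is continuous at $\theta^*$, and $I^*(\theta^*)=J$.

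*Remark 1:* These assumptions are among those of [7, Theorem 5]. There $\Theta$ is compact and $\theta^*$ is interior. Our i), ii), iii), iv) follow from parts iii), ii), iv), v) of [7, Condition 2], respectively, and our v) comes from parts vi) and ii). Continuity of $I^*$ is used tacitly in [7, (132) and (147)]. It is automatic when the second derivatives are continuous, since the convergence is uniform. □

*Remark 2:* The word "unimodal" is not defined in [7], so we have chosen a definition that covers its usual meanings. Quasi-concave functions have convex level sets. Functions that decrease along segments from a mode have star-shaped level sets. A continuous function with a single local maximum on a compact set also qualifies: if a level set split into two disjoint nonempty compact pieces, each would contain a local maximum. □

### B. Example for Model Class

*Example 1 (Multinomial i.i.d. Source):* Let $\Theta$ be the open simplex, let the source have parameter $\theta^*\in\Theta$, and let $f$ be a bounded Dirichlet density. Here $\det I(\theta)=1/(\theta_0\cdots\theta_k)\ge1$. If symbol $i$ occurs $n_i$ times, then $\log p_n=\sum_i n_i\log\theta_i$ is concave, so $p_n$ is unimodal. Once every symbol has occurred, $\tilde\theta$ exists and has coordinates $n_i/n+O(1/n)$. The normalized Hessian is linear in the frequencies $n_i/n$. Thus the strong law of large numbers gives iv) and v). □

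### C. Essential Lemma for Analysis (A Global Gaussian Bound)

Fix a data sequence for which iii)–v) hold. The rest of the argument is deterministic. Set $g_n=0$ outside $\Theta$ and define

$$G_n(\xi)=\frac{g_n(\tilde\theta+\xi/\sqrt n)}{g_n(\tilde\theta)},\qquad \xi\in\mathbb R^k.$$

*Lemma 1:* The matrix $J$ is positive definite, and the following hold.

a) $-\log G_n(\xi)\to\frac12\|\xi\|_J^2$ uniformly on bounded sets.

b) There are $K,a>0$ such that, for all large $n$, $G_n(\xi)\le Ke^{-a\|\xi\|^2}$ on all of $\mathbb R^k$.

*Proof:* Put $A_n=-\frac1n\nabla^2\log g_n$. By i) and v),

$$A_n(\theta)\to J\quad\text{as } n\to\infty \text{ and } \theta\to\theta^* \text{ jointly}. \tag{4}$$

For large $n$, $\tilde\theta$ is a maximum lying in $B$, so $\nabla\log g_n(\tilde\theta)=0$ and $A_n(\tilde\theta)$ is positive semidefinite. Hence $J$ is positive semidefinite, and it is definite by ii). For $\theta\in B$, Taylor's theorem gives a point $\theta^+$ between $\tilde\theta$ and $\theta$ with

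$$g_n(\theta)=g_n(\tilde\theta)\exp\left\{-\frac n2(\theta-\tilde\theta)^TA_n(\theta^+)(\theta-\tilde\theta)\right\}.$$

Together with (4) and iv), this proves a). It also shows, using i), that there are $r,b,c>0$ such that, for large $n$,

$$f(\theta)\ge b\quad\text{and}\quad g_n(\theta)\le g_n(\tilde\theta)e^{-cn\|\theta-\tilde\theta\|^2}\qquad\text{whenever }\|\theta-\tilde\theta\|\le r. \tag{5}$$

Put $F=\sup f$, $K=F/b$, and $\kappa=r/\operatorname{diam}\Theta\le1$. On the sphere $\|\theta-\tilde\theta\|=r$, (5) gives $p_n(\theta)\le Ke^{-cnr^2}p_n(\tilde\theta)<p_n(\tilde\theta)$ for large $n$. So $p_n$ is not monotonic along any line through $\tilde\theta$, and by iii) it is unimodal.

Now take any $\theta\in\Theta$. The level set $\{p_n\ge g_n(\theta)/F\}$ contains both $\theta$ and $\tilde\theta$, because $p_n\ge g_n/F$ and $g_n(\tilde\theta)\ge g_n(\theta)$. It is connected, so by the intermediate value theorem it contains a point $\theta'$ with

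$$\|\theta'-\tilde\theta\|=\kappa\|\theta-\tilde\theta\|\le r.$$

Applying (5) at $\theta'$ gives

$$g_n(\theta)\le Fp_n(\theta')\le Kg_n(\theta')\le Kg_n(\tilde\theta)e^{-c\kappa^2n\|\theta-\tilde\theta\|^2}. \tag{6}$$

This is b) with $a=c\kappa^2$. □

### D. Main Result for the Parametric Model Class

For $\bar\theta\in\bar\Theta_n$, write $\bar\xi=\sqrt n(\bar\theta-\tilde\theta)$. Let $d_n=\min_{\bar\theta}\|\bar\xi\|_J$ be the normalized distance from the posterior mode to the nearest representative. If $\lambda$ is the largest eigenvalue of $J$, then (2) gives

$$0\le d_n^2\le\lambda D^2\quad\text{for all large }n. \tag{7}$$

*Theorem 1:* Under Condition A,

$$L_{\rm MDL}-L_{\rm Bayes}=\frac k2\log2\pi+\frac12d_n^2+o(1)\quad\text{a.s.} \tag{8}$$

In particular, let $0<C_1<\frac k2\log2\pi$ and $C_2>\frac k2\log2\pi+\frac12\lambda D^2$. Then, almost surely,

$$C_1<L_{\rm MDL}-L_{\rm Bayes}<C_2\quad\text{for all large }n. \tag{9}$$

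*Proof:* Substitute $\theta=\tilde\theta+\xi/\sqrt n$ in (1). The common factor $n^{-k/2}g_n(\tilde\theta)$ cancels, leaving

$$L_{\rm MDL}-L_{\rm Bayes}=\log\left(\sqrt{\det J}\int G_n(\xi)\,d\xi\right)+\min_{\bar\theta}Q_n(\bar\theta), \tag{10}$$

where

$$Q_n(\bar\theta)=-\log G_n(\bar\xi)+\frac12\log\frac{\det I(\bar\theta)}{\det J}.$$

By Lemma 1 and dominated convergence, $\int G_n\to(2\pi)^{k/2}/\sqrt{\det J}$. So the first term of (10) tends to $\frac k2\log2\pi$.

By b) and ii), $Q_n(\bar\theta)\ge a\|\bar\xi\|^2-C$ for a constant $C$ and all large $n$. Hence there is a fixed $R$ such that both $Q_n(\bar\theta)$ and $\frac12\|\bar\xi\|_J^2$ exceed $\frac12\lambda D^2+1$ when $\|\bar\xi\|>R$. When $\|\bar\xi\|\le R$, the two differ by $o(1)$ uniformly, by a), ii), and iv). In view of (7), their minima therefore differ by $o(1)$. That is, $\min Q_n=\frac12d_n^2+o(1)$.

This proves (8), and (9) follows from (7). □

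Inequality (9) is [7, Theorem 5], with nonrandom constants and the same range of $C_1$ as in [7, Appendix B].

The two terms in (8) have a direct meaning. The posterior occupies a volume equal to that of about $(2\pi)^{k/2}$ cells. The Bayes code is credited with the prior mass of this whole volume, and the MDL code with that of one cell. The remaining term $\frac12d_n^2$ is the cost of rounding the mode.

## IV. Analysis for the Hierarchical Model Class

*Theorem 2:* Suppose that every class $m\in\mathcal M$ satisfies Condition A. Then there are constants $0<C_1'<C_2'<\infty$ such that, almost surely,

$$C_1'<L^{\mathcal M}_{\rm MDL}-L^{\mathcal M}_{\rm Bayes}<C_2'\quad\text{for all large }n.$$

*Proof:* Put $\Delta_m=L^m_{\rm MDL}-L^m_{\rm Bayes}$. A sum of $|\mathcal M|$ positive terms lies between its largest term and $|\mathcal M|$ times that term. Thus (3) gives

$$\min_m\Delta_m\le L^{\mathcal M}_{\rm MDL}-L^{\mathcal M}_{\rm Bayes}\le\max_m\Delta_m+\log|\mathcal M|.$$

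Now apply (9) to each of the finitely many classes. □

This contains [7, Theorem 8], since [7, Condition 4] gives Condition A for each $m$ as in Remark 1. The proof in [7] passes through consistency of model selection, using iterated logarithm assumptions and a further appendix. None of these is needed for this statement.

## V. Discussion

Apart from the proof in [7], the shortest route to (9) that we know combines two results from the literature. One is a Laplace formula such as [10, Theorem 4]. The other is the nearest-representative estimate of Barron [1] and Grünwald [8, Ch. 10], presented in [11, Section III].

That route meets distant parameters three times. First, the Laplace formula assumes that the likelihood is exponentially small away from the mode, and this must be derived from unimodality. Second, the distant part of the integral must be bounded. Third, the nearest representative bounds $L_{\rm MDL}$ only from above, so distant representatives must be excluded to obtain $C_1$. The two-sided bounds of [3] avoid normality, but take posterior concentration as a hypothesis.

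Here the single inequality (6) does all three jobs, and one Taylor expansion serves both codes. The limiting cross-entropy, the convergence of the normalized log-likelihood [7, (69)], the maximum-likelihood estimator, and third derivatives never enter.

Several ingredients are borrowed. Identity (10) is a form of the elementary identity in [7, Lemma 3]. Rescaling followed by dominated convergence, and the comparison of a distant point with a nearer one, both appear in [9]. Domination by a Gaussian is a standard device in Laplace's method for a fixed function on a compact set. The constant $\frac k2\log2\pi$ plus a rounding cost is what the calculations in [13] and [8] lead one to expect.

Our contribution is the step from (5) to (6). Concavity forces a log-likelihood to keep falling at least linearly, whereas a unimodal likelihood may level off. Shrinking every distance by the same factor $\kappa$ overcomes this, at the sole cost of a smaller constant in the exponent. It requires $\Theta$ to be bounded, as it is in [7].

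## VI. Conclusion

For a unimodal likelihood on a bounded parameter space, the Taylor bound at the posterior mode extends to the whole space. The constant difference between the MDL code and the Bayes code follows directly, together with its value up to $o(1)$ and its extension to finitely many model classes.
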